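# What the Decorrelation Step Discloses: A Sharp Threshold for Recovering Covariates from Additive Spline Gram Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The DDAC-SpAM algorithm decorrelates a sparse additive model by having each machine transmit the $n\times n$ Gram matrix of its spline bases. In a linear model, such a matrix gives the covariates only up to an arbitrary rotation. We ask what it discloses in an additive model, and find an all-or-nothing transition at $p=n/2$ covariates per machine. Take a fixed cubic B-spline basis of size $d$ and a random design whose covariates may be dependent. Below the threshold, the matrix determines every raw value, up to reordering and reflecting the covariates. Above it, only a vanishing fraction of the values is determined. The transition window has width $O(d^2\log^3n)$, and for $5\le d\le7$ recovery already holds at $n\ge2p+5$. For standardized bases with empirical quantile knots, we prove recovery under every continuous design when $n\ge17pd$, which is the optimal order. A semidefinite program carries out this recovery when $n\ge6p^2d^2$.

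*Keywords:* Additive model; Data reconstruction; Feature space partition; Identifiability; Rigidity.

## 1 Introduction

When the covariates of a regression problem are too many for one computer, or belong to different owners, they are stored on several machines that exchange summaries. A useful summary is the matrix of inner products between observations. Wang et al. (2016) add these matrices across machines to decorrelate a linear model. The DDAC-SpAM algorithm of He et al. (2022) does the same for the sparse additive model, after expanding each covariate in cubic B-splines.

In this paper, we ask whether the raw covariates can be read back from that summary. A machine holds an $n\times p$ matrix $X$, forms an $n\times d$ basis matrix $\Psi_j$ for each column, and sends

$$K(X)=\sum_{j=1}^p\Psi_j\Psi_j^{\mathsf T}.\tag{1}$$

In the linear model with $p\ge2$ the answer is negative, since $XX^{\mathsf T}$ is unchanged when $X$ is multiplied on the right by an orthogonal matrix. Likewise, (1) gives $(\Psi_1,\dots,\Psi_p)$ only up to a rotation of its $pd$ columns. However, a rotated spline design need not be a spline design, so much of this ambiguity may be illusory.

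Two lines of earlier work are relevant. Sums of local Gram matrices have long been used to learn from vertically partitioned data (Yu et al., 2006), and rotation invariance is a common argument that a Gram matrix conceals its inputs (Hannemann et al., 2023). Ye et al. (2022) use this invariance to show that linear embeddings do not reveal general features, and they recover binary features by search. Our covariates are continuous, and the receiver has no side information on their values.

The closest mathematical results come from rigidity theory. Dewar et al. (2020, Corollary 3.4) and Sugiyama and Tanigawa (2024, Theorem 2.11) together show that $2p+2$ generic points of $\mathbb R^p$ are determined up to isometry by their $\ell_r$ distances, for even $r\ge4$. Cruickshank et al. (2023) give a framework for general polynomial measurements. These works concern one polynomial, applied to every pair of points. A spline inner product is only piecewise polynomial, and for large $d$ it vanishes on most pairs in each coordinate. The pieces in use are random and unknown to the receiver, and a competing data set may use different ones.

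We show that these obstacles cost almost nothing. The message has $n(n+1)/2$ entries and the data have $np$, and the message determines the data essentially whenever it is the longer of the two. This remains true far beyond the point $pd=n$ at which the spline design has more columns than rows. We also treat the standardized message with data-dependent knots, for which we give a reconstruction algorithm. He et al. make no privacy claim, so these findings do not conflict with theirs. They matter when such a method is run across different data owners.

Section 2 defines the two versions of the message, and Section 3 describes the algorithm. Section 4 states the theorems, and Section 5 discusses their limits. All proofs are in the supplementary material that follows the references.

We write $x_{aj}$, $x_a$ and $X_j$ for the entries, rows and columns of $X$, and $X_{-a}$ for $X$ without row $a$. The centering matrix is $H=I_n-\mathbf 1\mathbf 1^{\mathsf T}/n$, and $\bar X_j=HX_j$. The entrywise product is denoted by $\circ$. Our $p$ and $d$ are the $p_i$ and $d_n$ of He et al.

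## 2 Spline Gram Matrices

We first describe the *fixed basis*. Distinct interior knots cut $[0,1]$ into $L\ge2$ open cells $I_1,\dots,I_L$. Let $B_1,\dots,B_d$, with $d=L+3$, be the cubic B-splines with these knots and fourfold boundary knots. For fixed weights $\omega_k>0$, put

$$\psi(z)=(\omega_1B_1(z),\dots,\omega_dB_d(z))^{\mathsf T}.$$

The rows of $\Psi_j$ are $\psi(x_{aj})^{\mathsf T}$, so $K(X)_{ab}=\sum_j\langle\psi(x_{aj}),\psi(x_{bj})\rangle$.

Permuting the columns of $X$ does not change $K(X)$. If the knots and weights are symmetric, neither does replacing $X_j$ by $\mathbf 1-X_j$. To describe the one reflection that can arise for a general basis, let $E$ be the span of the vectors $\psi'(z)$. Since $z$ and $z^2$ are splines, there are unique $\sigma_1,\sigma_2\in E$ with

$$\langle\sigma_1,\psi'(z)\rangle=1,\qquad\langle\sigma_2,\psi'(z)\rangle=2z.\tag{2}$$

Set $\beta_0=\langle\sigma_1,\sigma_2\rangle/\|\sigma_1\|^2$. This equals 1 in the symmetric case.

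**Definition 1.** A matrix $X'$ is *equivalent* to $X$ if, after a permutation of its columns, each $X'_j$ is $X_j$ or $\beta_0\mathbf 1-X_j$. The matrix $X$ is *exposed* if every $X'\in[0,1]^{n\times p}$ with $HK(X')H=HK(X)H$ is equivalent to $X$. An entry $x_{aj}$ is *determined* if it takes finitely many values on $\{X':K(X')=K(X)\}$.

Thus an exposed matrix can be recovered even if the basis columns are centered before transmission.

Algorithm 1 of He et al. uses a *standardized basis*. Each covariate has its own knots, for example at the interpolated empirical quantiles, with boundary knots at the sample extremes. Each basis column is centered and scaled, giving $\underline\Psi_j$, and the message is

$$M(X)=\sum_{j=1}^p\underline\Psi_j\underline\Psi_j^{\mathsf T}.$$

With quantile knots, $M(X)$ is invariant under an affine change of each covariate. The most one can recover is then the set of directions $\pm\bar X_j/\|\bar X_j\|$.

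## 3 Reconstruction Algorithm

The column space $U$ of $M(X)$ consists of the centered evaluations of additive cubic splines. It contains both $\bar X_j$ and $H(\bar X_j\circ\bar X_j)$. Squaring any other additive spline creates either a term of degree at least four or an interaction. This suggests searching for $v\in U$ with $H(v\circ v)\in U$.

As in PhaseLift (Candès et al., 2013), we replace $vv^{\mathsf T}$ by a positive semidefinite matrix. This gives the convex cone

$$\mathcal C=\{Q\succeq0:\ \operatorname{range}(Q)\subset U,\ H\operatorname{diag}(Q)\in U\}.$$

It contains every $\bar X_j\bar X_j^{\mathsf T}$. Theorem 3 shows that these matrices generate it when $n$ is large enough.

> **Algorithm 1.** Recovery of the covariates
>
> **Input:** the message $M(X)$.
>
> 1. Compute its column space $U$ and set $\mathcal V=\emptyset$.
> 2. Draw a standard Gaussian vector $g$ in the orthogonal complement of $\mathcal V$.
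> 3. Maximize $g^{\mathsf T}Qg$ over $Q\in\mathcal C$ with $\operatorname{tr}Q=1$.
> 4. If the maximum is positive, add a unit leading eigenvector of the maximizer to $\mathcal V$ and return to Step 2.
>
> **Output:** $\mathcal V$.

**Remark 1.** The algorithm needs neither $p$, the knots nor the column scales. Step 3 is a semidefinite program of order at most $pd$ with at most $n+1$ equality constraints. We analyze it assuming that it is solved exactly.

## 4 Theoretical Results

We begin with the fixed basis, under the following assumption on the design.

**Condition 1.** The rows of $X$ are independent and identically distributed, with a Lebesgue density on $[0,1]^p$. For some $\eta\in(0,1]$ and all $j,c$, almost surely

$$\mathrm P(x_{aj}\in I_c\mid x_{a1},\dots,x_{a,j-1})\ge\eta/L.$$

With equally spaced knots, this covers independent covariates whose densities are at least $\eta$. It also covers Markov chains, and covariates that are independent given a latent variable, when the transition or conditional densities are at least $\eta$. Strong correlations are therefore allowed.

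Put $W=C\eta^{-2}d^2\log^3n$, where $C$ is a universal constant. The unoptimized value $C=5\times10^4$ suffices.

**Theorem 1.** *Assume Condition 1.*

1. *If $n\ge2p+W$, then $X$ is exposed with probability at least $1-n^{-5}$.*
2. *If $5\le d\le7$ and $n\ge2p+5$, then $X$ is exposed with probability at least $1-3n^9\exp\{-\eta n/(2L)\}$.*

The next theorem describes the other side of the threshold. Its first part is a dimension count, while its second part rests on the analysis behind Theorem 1.

**Theorem 2.** *Assume Condition 1 and $p>(n+1)/2$.*

1. *Almost surely, uncountably many $X'$ satisfy $K(X')=K(X)$.*
2. *If $n\ge W+2$, then with probability at least $1-n^{-4}$, the fraction of entries of $X$ that are determined is at most $(W+3)/(p-n/2)$.*

The two theorems immediately give the transition.

**Corollary 1.** *Assume Condition 1 with fixed $\eta$, and let $d=o(n^{1/2}\log^{-3/2}n)$. If $\limsup p/n<1/2$, then $X$ is exposed with probability tending to one. If $\liminf p/n>1/2$, the fraction of determined entries tends to zero in probability.*

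This includes both basis sizes proposed by He et al., namely $d\asymp n^{1/5}$ and $d\asymp n^{1/3}\log n$.

For a finite-sample illustration, take their simulation sizes $n=500$ and $d=5$, with independent uniform covariates and a knot at the midpoint. A machine with $p\le247$ covariates is exposed except with probability below $10^{-29}$. A machine with $p\ge251$ is almost surely not exposed. Their simulations place between 50 and 10,000 covariates on a machine.

We now turn to the standardized basis, where no independence is needed.

**Condition 2.** The matrix $X$ has a Lebesgue density on $\mathbb R^{n\times p}$. Each covariate has $L-1$ distinct interior knots, which may depend on the data in any way. Each of the $L$ open cells into which they cut the line contains at least $\nu$ observations.

**Theorem 3.** *Under Condition 2, the following hold almost surely.*

1. *If $\nu>14p$, every $v\in U$ with $H(v\circ v)\in U$ is a multiple of some $\bar X_j$. Hence $M(X)$ determines $p$ and, up to order, every covariate up to an affine change.*
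2. *If $\nu>(6pd+8)p$, then $\mathcal C=\{\sum_jc_j\bar X_j\bar X_j^{\mathsf T}:c_j\ge0\}$. Algorithm 1 solves $p+1$ programs and returns the vectors $\bar X_j/\|\bar X_j\|$, up to sign and order.*

Quantile knots give $\nu\ge n/L-2$. So part 1 applies when $n\ge17pd$, and part 2 when $n\ge6p^2d^2$.

**Remark 2.** The order $pd$ cannot be improved in this generality. Use quantile knots, and consider the open set of designs whose columns all rank the observations alike. Before centering, an entry of the Gram matrix is zero unless the two ranks differ by at most $4n/L$. Thus $M(X)$ is a function of at most $n(4n/L+1)$ semialgebraic functions of $X$. If $(n-2)p>n(4n/L+1)$, the fiber through almost every such $X$ has dimension above $2p$. Affine changes account for only $2p$ dimensions.

## 5 Discussion

The spline expansion removes the rotational ambiguity of a linear Gram matrix. For a fixed basis, it does so up to the limit set by counting parameters. Spreading the covariates over more machines lowers $p$ and moves each machine toward full disclosure.

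The theorems also apply to the broadcast decorrelation operator $F$. With ridge parameter $r$, a machine can subtract its own message from $F^{-2}-rI_n$ to obtain the Gram matrix of all the other covariates.

Several questions remain open. We have proved the constant $1/2$ only for a fixed basis. Our results concern exact messages, and we have neither a quantitative bound under rounding nor numerical experiments. Theorem 2 excludes exact recovery but is not a privacy guarantee, since approximate recovery may persist. Finally, Algorithm 1 is guaranteed only for $p\lesssim\sqrt n/d$, and we do not know an efficient method near $p=n/2$.

---

# Supplementary Material

We first recall some facts on semialgebraic sets (Lemma S.1) and prove two facts on B-splines (Lemma S.2). Lemmas S.3–S.5 establish local uniqueness, and Lemma S.6 upgrades it to global uniqueness. We then prove Theorems 1–3.

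Three ideas are adapted from elsewhere. Using two distinguished observations per covariate follows the bracing operation of Dewar et al. (2020). Deleting one observation to pass from local to global uniqueness parallels Tanigawa (2015). The parameter count in Theorem 3 follows Sontag (2002).

**Lemma S.1** (Bochnak et al., 1998; van den Dries, 1998).

(a) *Sets defined from semialgebraic sets by Boolean operations and real quantifiers are semialgebraic. For a semialgebraic subset of $\mathbb R^N$, having positive measure, having nonempty interior and having dimension $N$ are equivalent.*

(b) *A semialgebraic family of sets of dimension at most $k$, with $N$ real parameters, has a union of dimension at most $N+k$.*

(c) *If a semialgebraic subset of $\mathbb R^N\times\mathbb R^{N'}$ projects onto a set of positive measure in $\mathbb R^N$, it contains the graph of a $C^2$ map on an open box.*

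Let $\psi_c$ be the polynomial map that agrees with $\psi$ on $I_c$, and let $h_c$ be its coefficient of $z^3$. On $I_c$, the functions $B_c,\dots,B_{c+3}$ form a basis of the cubics and sum to one. Hence the span of the vectors $\psi_c'(z)$ is

$$E_c=\Big\{v:\ \operatorname{supp}v\subset\{c,\dots,c+3\},\ \textstyle\sum_kv_k/\omega_k=0\Big\}.$$

This space has dimension three and contains $h_c$. Put $e(c)=\min(c+3,L)$.

**Lemma S.2.** (a) *$\langle h_c,h_e\rangle\ne0$ whenever $|c-e|\le3$.*

(b) *For $e=e(c)$, the functionals $\langle h_{e-1},\cdot\rangle$ and $\langle h_e,\cdot\rangle$ are linearly independent on $E_c$.*

**Proof of Lemma S.2.** Differentiating a spline takes consecutive differences of its coefficients and multiplies them by positive numbers (de Boor, 2001). So the entries of $h_c$ at $c,\dots,c+3$ are nonzero and alternate in sign. The nonzero terms of $\langle h_c,h_e\rangle$ therefore share one sign, which gives (a).

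For (b), suppose $v=\alpha h_{e-1}+\beta h_e$ is orthogonal to $E_c$. Then $\omega_kv_k$ is constant for $c\le k\le c+3$.

Suppose the constant is zero. If $e>c$, coordinates $e-1$ and $e$ give $\alpha=\beta=0$. If $e=c$, coordinates $c+3$ and $c$ do the same.

Suppose the constant is nonzero. The support of $v$ lies in five consecutive indices, which must be $c,\dots,c+3$ and one end index $k_0$. Write $z=\sum_k\zeta_kB_k(z)$, where the Greville abscissae $\zeta_k$ increase strictly. The function $z-\zeta_{k_0}$ has no cubic term on any cell, so

$$\sum_k(\zeta_k-\zeta_{k_0})v_k/\omega_k=0.$$

This sum has four nonzero terms of equal sign, a contradiction. ∎

The *pattern* of $X$ is the array $(c_{aj})$ with $x_{aj}\in I_{c_{aj}}$. Once a pattern is fixed, we read $\psi(x_{aj})$ as $\psi_{c_{aj}}(x_{aj})$ and let $x_{aj}$ range over $\mathbb R$. All our expressions then become polynomials.

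A property is *generic* if it holds outside the zero set of a nonzero polynomial. A polynomial matrix that is injective at one point is generically injective. We often use the following principle.

**(M)** If a multilinear map vanishes at $(v_1(z_1),\dots,v_k(z_k))$ for all $z_1,\dots,z_k$, it vanishes on the product of the linear spans of the curves $v_i$.

Let $J(X)$ be the Jacobian of $(X,w)\mapsto(K(X)_{ab}+w_a+w_b)_{a<b}$. The vector $w$ accounts for centering. For an observation $a$, put

$$\Gamma_j(z)=\big(\langle\psi_{c_{aj}}(z),\psi(x_{bj})\rangle\big)_{b\ne a}.$$

We aim at two properties.

- **(A$_a$)** The matrix $J(X_{-a})$ is injective.
- **(B$_a$)** The $2p+1$ vectors $\mathbf 1$, $\Gamma_j'(x_{aj})$ and $\Gamma_j''(x_{aj})$ are linearly independent.

Let $q$ divide $p$, and split the covariates into groups $G_i$ of size $q$. Split the observations into one left-out observation $a_*$, a *reserve* $R$, and one set of *hubs* $V_i=V_i^0\cup V_i^1$ for each group, with $|V_i^0|=|V_i^1|=q$.

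For $a\notin V_i$, $j\in G_i$ and $s\in\{0,1\}$, let $e_{aj}^s$ be whichever of $e(c_{aj})-1$ and $e(c_{aj})$ has parity $s$. Call $(a,i)$ *matched* if, for both values of $s$, the bipartite graph

$$\{(j,u)\in G_i\times V_i^s:\ c_{uj}=e_{aj}^s\}$$

has a perfect matching.

Given hub weights $\lambda=(\lambda_{uj})$, with $u\in V_i$ and $j\in G_i$, define

$$T_j(\lambda)v=\big(\lambda_{uj}\langle h_{c_{uj}},v\rangle\big)_{u\in V_i},\qquad\gamma_{aj}(z)=T_j(\lambda)\psi_{c_{aj}}(z).$$

Below, $\delta_a$ denotes a coordinate vector.

**Lemma S.3.** *The following hold for generic $\lambda$.*

(a) *If $(a,i)$ is matched, there are vectors $y_{aj}^0,y_{aj}^1$ in the span of the curve $\gamma_{aj}'$, for $j\in G_i$, that together form a basis of $\mathbb R^{V_i}$. One vector of each pair is the cubic coefficient of $\gamma_{aj}$.*

(b) *Let $i\ne i'$ and suppose all pairs are matched. For generic $X$, the $4q^2$ tensors*

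$$\delta_a\otimes\gamma_{aj}'(x_{aj})\quad(a\in V_{i'},\ j\in G_i),\qquad\gamma_{ul}'(x_{ul})\otimes\delta_u\quad(u\in V_i,\ l\in G_{i'})$$

*form a basis of $\mathbb R^{V_{i'}\times V_i}$.*

**Proof of Lemma S.3.** Write $c=c_{aj}$ and $e=e(c)$. By Lemma S.2, $\langle h_e,h_c\rangle\ne0$, and some $v\in E_c$ has $\langle h_e,v\rangle=0\ne\langle h_{e-1},v\rangle$. Set

$$y_{aj}^s=\begin{cases}T_j(\lambda)h_c&\text{if }e_{aj}^s=e,\\ T_j(\lambda)v&\text{if }e_{aj}^s=e-1.\end{cases}$$

In both cases $y_{aj}^s$ vanishes at the hubs with $c_{uj}>e_{aj}^s$.

For $u\in V_i^s$, take $\lambda_{uj}=\mu_{uj}\epsilon^{-c_{uj}}$ if $c_{uj}$ has parity $s$, and $\lambda_{uj}=0$ otherwise. As $\epsilon\to0$, the vector $\epsilon^{e_{aj}^s}y_{aj}^s$ tends to a nonzero multiple of

$$\big(\mu_{uj}\,1\{u\in V_i^s,\ c_{uj}=e_{aj}^s\}\big)_{u\in V_i}.$$

Fix $a$ and $s$. In the determinant of these $q$ vectors on $V_i^s$, each perfect matching contributes a different monomial in $\mu$. For generic $\mu$, they therefore form a basis of $\mathbb R^{V_i^s}$. Taking $\epsilon$ small proves (a) at one $\lambda$, and hence generically.

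For (b), principle (M) lets us replace $\gamma_{aj}'(x_{aj})$ by $y_{aj}^s$ when $a\in V_{i'}^s$, and $\gamma_{ul}'(x_{ul})$ by $y_{ul}^{1-s}$ when $u\in V_i^s$. In the same limit, the first family spans the coordinates in $(V_{i'}^0\times V_i^0)\cup(V_{i'}^1\times V_i^1)$. The second family spans the remaining coordinates. ∎

The reserve will control perturbations of the hubs. For group $i$, write such a perturbation as

$$\xi=(\dot w_u,\dot x_{uj})_{u\in V_i,\,j\in G_i}\in\mathbb R^{2q(q+1)}.$$

Put $\dot\gamma_{aj}(z)=T_j(\dot x)\psi_{c_{aj}}(z)$. In the exterior algebra of $\mathbb R^{V_i}$, define

$$P_a(\xi,z)=\Big(\dot w+\sum_{j\in G_i}\dot\gamma_{aj}(z_j)\Big)\wedge\bigwedge_{j\in G_i}\gamma_{aj}'(z_j).$$

This is linear in $\xi$ and polynomial in $z$.

**Lemma S.4.** *Let $(a,i)$ be matched and let $\lambda$ be as in Lemma S.3(a). If $P_a(\xi,\cdot)\equiv0$, then $\dot w=0$, and $\dot x_{uj}=0$ whenever $|c_{uj}-c_{aj}|\le3$.*

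**Proof of Lemma S.4.** Drop the index $a$ from $\gamma$, $\dot\gamma$ and $y$. Fix $j$, and let $m_j$ and $\dot m_j$ be the cubic coefficients of $\gamma_j$ and $\dot\gamma_j$. The coefficient of $z_j^5$ in $P_a$ and principle (M) give

$$\dot m_j\wedge m_j\wedge\bigwedge_{l\ne j}y_l^s=0,\qquad s=0,1.$$

So $\dot m_j$ lies in $\operatorname{span}(m_j,y_l^s:l\ne j)$ for both $s$. By Lemma S.3(a), these two spaces meet in the line through $m_j$. Thus $\dot m_j=\kappa_jm_j$ for some $\kappa_j$.

By Lemma S.2(a), $\dot x_{uj}=\kappa_j\lambda_{uj}$ whenever $|c_{uj}-c_{aj}|\le3$. At all other hubs both curves vanish. Hence $\dot\gamma_j=\kappa_j\gamma_j$.

By (M), we can fix the $z_l$, $l\ne j$, so that $y_j^0$ and $y_j^1$ are independent modulo the vectors $\gamma_l'(z_l)$, which are themselves independent. In this quotient space, the polynomial curve

$$\Theta(z)=\dot w+\sum_{l\ne j}\dot\gamma_l(z_l)+\kappa_j\gamma_j(z)$$

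satisfies $\Theta\wedge\Theta'=0$. It therefore lies on a line through the origin. But $\Theta'=\kappa_j\gamma_j'$, and $\gamma_j'$ spans at least two dimensions in the quotient. Hence $\kappa_j=0$.

This holds for every $j$. Principle (M) now gives $\dot w\in\operatorname{span}(y_j^s:j\in G_i)$ for both $s$, so $\dot w=0$. ∎

Say that the reserve *pins* group $i$ if, for some $\lambda$ and $X$, the equations $P_a(\xi,x_a)=0$, $a\in R$, force $\xi=0$. They then do so for generic $\lambda$ and $X$.

**Lemma S.5.** *Suppose all pairs are matched, $|R|\ge3$, and the reserve pins every group. Then (A$_{a_*}$) and (B$_{a_*}$) hold for generic $X$.*

**Proof of Lemma S.5.** Take $\lambda$ and $X$ generic. For $u\in V_i$ and $j\in G_i$, replace $x_{uj}$ by $\tau\lambda_{uj}^{1/3}$. As $\tau\to\infty$,

$$\tau^{-3}\psi(x_{uj})\to\lambda_{uj}h_{c_{uj}},\qquad\frac{\psi'(x_{uj})}{3x_{uj}^2}\to h_{c_{uj}}.$$

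Delete from $J(X_{-a_*})$ the rows that join two hubs of the same group. For $j\in G_i$, divide the column of $x_{uj}$ by $3x_{uj}^2$ when $u\in V_i$, and the column of $x_{aj}$ by $\tau^3$ when $a\notin V_i$. The resulting matrix converges, and it suffices to show that its limit is injective. Let $(\dot X,\dot w)$ lie in the kernel of the limit.

The rows within $R$ read $\dot w_a+\dot w_b=0$. As $|R|\ge3$, $\dot w$ vanishes on $R$. The rows joining $a\in R$ to $V_i$ then read

$$\dot w_{V_i}+\sum_{j\in G_i}\big\{\dot\gamma_{aj}(x_{aj})+\dot x_{aj}\gamma_{aj}'(x_{aj})\big\}=0.$$

They imply $P_a(\xi,x_a)=0$ for all $a\in R$, so $\xi=0$ in every group. The vectors $\gamma_{aj}'(x_{aj})$ are generically independent, by Lemma S.3(a) and (M). Hence $\dot x_{aj}=0$ for $a\in R$.

The rows joining $V_{i'}$ to $V_i$ now state a linear relation among the tensors of Lemma S.3(b). Its coefficients are the remaining unknowns, so they vanish too. This proves (A$_{a_*}$).

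In the same limit, $\tau^{-3}\Gamma_j$ tends to $\gamma_{a_*j}$, extended by zero outside $V_i$. Write $\psi_c'(z)=v_0+v_1z+v_2z^2$. Then

$$\psi_c'(z)\wedge\psi_c''(z)=v_0\wedge v_1+2z\,v_0\wedge v_2+z^2v_1\wedge v_2,$$

and this curve spans $\bigwedge^2E_c$. So the span of the curve $\gamma_{a_*j}'\wedge\gamma_{a_*j}''$ contains $y_{a_*j}^0\wedge y_{a_*j}^1$. By (M), the limiting first and second derivatives in group $i$ generically form a basis of $\mathbb R^{V_i}$. All of them vanish on $R$, whereas $\mathbf 1$ does not. This proves (B$_{a_*}$). ∎

**Lemma S.6.** *Fix a pattern for which (A$_a$) and (B$_a$) hold generically for every $a$. Suppose each cell of each covariate contains at least nine observations. Then almost every $X$ with this pattern is exposed.*

**Proof of Lemma S.6.** If $HK(X')H=HK(X)H$, then for some $w\in\mathbb R^n$,

$$K(X)_{ab}=K(X')_{ab}+w_a+w_b\qquad\text{for all }a,b.\tag{S.1}$$

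Suppose the conclusion fails. Lemma S.1 then gives a $C^2$ map $X\mapsto(X',w)$ on an open box such that (S.1) holds and $X'$ is never equivalent to $X$. There are finitely many patterns, so we may also require each entry of $X'$ to stay in one closed cell. Shrink the box so that all (A$_a$) and (B$_a$) hold on it.

*Step 1: each row of $X'$ depends only on the same row of $X$.* Hold $x_a$ fixed, and let $D$ be the square Jacobian of $(X_{-a},v)\mapsto(X'_{-a},w_{-a}+v)$. By (S.1),

$$J(X'_{-a})D=J(X_{-a}).$$

Property (A$_a$) shows that $D$ is invertible and $J(X'_{-a})$ is injective.

Now differentiate, with respect to $x_a$, the equations (S.1) that do not involve $a$. Their left sides are constant, so injectivity gives $\partial(X'_{-a},w_{-a})/\partial x_a=0$. As $a$ is arbitrary, $x'_b$ and $w_b$ depend on $x_b$ alone. Invertibility of $D$ makes each map $x_b\mapsto x'_b$ a local diffeomorphism.

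*Step 2: the coordinates separate.* Freeze all rows but $a$, and regard $z=x_a$ as a function of $y=x'_a$. The equations involving $a$ take the form

$$\sum_j\Gamma_j(z_j)=\sum_l\tilde\Gamma_l(y_l)+w_a\mathbf 1+\text{constant},$$

where $\tilde\Gamma_l$ is defined from $X'$ as $\Gamma_l$ is from $X$. For $l\ne m$, differentiating in $y_l$ and $y_m$ gives

$$\sum_j\Big(\Gamma_j''\,\frac{\partial z_j}{\partial y_l}\frac{\partial z_j}{\partial y_m}+\Gamma_j'\,\frac{\partial^2z_j}{\partial y_l\partial y_m}\Big)\in\mathbb R\mathbf 1.$$

By (B$_a$), each row of the invertible matrix $\partial z/\partial y$ has exactly one nonzero entry. By continuity, there are a permutation $\pi_a$ and functions $\phi_{aj}$ with

$$x'_{a,\pi_a(j)}=\phi_{aj}(x_{aj}),\qquad\phi_{aj}'\ne0.$$

*Step 3: the permutations agree.* Put $\chi_{aj}=(\psi\circ\phi_{aj})'$. For $a\ne b$, differentiating (S.1) in $x_{aj}$ and $x_{bj}$ gives

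$$\langle\psi'(x_{aj}),\psi'(x_{bj})\rangle=1\{\pi_a(j)=\pi_b(j)\}\,\langle\chi_{aj}(x_{aj}),\chi_{bj}(x_{bj})\rangle.\tag{S.2}$$

The left side is not identically zero when $|c_{aj}-c_{bj}|\le1$, because $E_c\cap E_{c+1}\ne\{0\}$. Every cell is occupied, so $\pi_a(j)$ does not depend on $a$. Relabel the columns of $X'$ so that $\pi_a(j)=j$. From now on we fix $j$ and drop it from $\phi$ and $\chi$.

*Step 4: one isometry accounts for all observations.* If $a$ and $b$ lie in the same cell $c$, the left side of (S.2) is a kernel of rank three. Let $c'_a$ be the cell of $x'_{aj}$. Then $\chi_a$ spans $E_{c'_a}$, and $|c'_a-c'_b|\le3$. Among nine observations in cell $c$, three therefore have the same image cell $c'$.

Consider these three. By (S.2), a linear relation among values of $\psi'$ also holds among the corresponding values of $\chi_a$, since $\chi_b$ spans $E_{c'}$. Hence $\chi_a=A_a\psi'$ for linear isomorphisms $A_a:E_c\to E_{c'}$, with $A_a^{\mathsf T}A_b=I$ for $a\ne b$. With three indices, this forces all three maps to equal one isometry $A^{(c)}$.

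Apply (S.2) to representatives of different cells. It shows that $\sum_cv_c\mapsto\sum_cA^{(c)}v_c$, for $v_c\in E_c$, is a well-defined isometry $A$ of $E$. For any observation $a$, (S.2) makes $\chi_a-A\psi'$ orthogonal to every $AE_c$. These spaces span $E$, so $\chi_a=A\psi'$ on the interval where $\phi_a$ is defined.

*Step 5: only one reflection is possible.* By (2),

$$\phi_a'=\langle A^{\mathsf T}\sigma_1,\psi'\rangle,\qquad(\phi_a^2)'=\langle A^{\mathsf T}\sigma_2,\psi'\rangle.$$

Both $\phi_a$ and $\phi_a^2$ are thus polynomials of degree at most three, so $\phi_a(z)=\alpha_az+\beta_a$.

The right sides above do not depend on $a$. They are continuous on $[0,1]$ and polynomial on each cell, and every cell is occupied. The first is therefore constant, so $\alpha_a=\alpha\ne0$ for all $a$. The second minus $2\alpha^2z$ is constant for the same reason, so $\beta_a=\beta$. Consequently,

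$$A^{\mathsf T}\sigma_1=\alpha\sigma_1,\qquad A^{\mathsf T}\sigma_2=\alpha^2\sigma_2+2\alpha\beta\sigma_1.$$

Since $A$ is an isometry, $\alpha=\pm1$ and

$$\langle\sigma_1,\sigma_2\rangle=\alpha\langle\sigma_1,\sigma_2\rangle+2\beta\|\sigma_1\|^2.$$

Hence $(\alpha,\beta)$ is $(1,0)$ or $(-1,\beta_0)$. This makes $X'$ equivalent to $X$, a contradiction. ∎

**Proof of Theorem 1.** Since $X$ has a density, it suffices to bound the probability that its pattern fails the hypotheses of Lemma S.6. Put $\theta=\eta/L$. We may assume $n\ge16$, as both assertions are otherwise vacuous.

We use two elementary bounds. First, a given cell of a given covariate holds at most eight observations with probability at most

$$\binom n8(1-\theta)^{n-8}\le n^8\exp(-\theta n/2).\tag{S.3}$$

Second, take $m$ observations and at most $m$ distinct targets $(j,e)$. Say that observation $u$ represents $(j,e)$ if $c_{uj}=e$. If the targets have no distinct representatives, Hall's theorem gives $k$ targets and $m+1-k$ observations that represent none of them. Put $t=\min(k,m+1-k)$. There are at most $m^{2t}$ such choices. By Condition 1, each has probability at most

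$$(1-\theta)^{k(m+1-k)}\le\exp\{-\theta t(m+1)/2\}.$$

Summing the geometric series, distinct representatives fail to exist with probability at most

$$3m^2\exp\{-\theta(m+1)/2\}.\tag{S.4}$$

*Part 2.* Here $L\le4$, so $e(c)=L$ for every $c$. Take $q=1$. For each $a_*$, choose as hubs distinct representatives of the $2p$ targets $(j,L-1)$ and $(j,L)$ among the other observations. Place each hub in $V_j^s$ according to the parity of its target cell. Then all pairs are matched, and $|R|=n-1-2p\ge4$.

Any two cells are within distance three. By Lemma S.4, each reserve observation, at a generic value, lowers the dimension of any nonzero space of solutions $\xi$. The initial dimension is four, so the reserve pins every group and Lemma S.5 applies. By (S.3) and (S.4), the total failure probability is at most

$$(pLn^8+3n^3)\exp(-\theta n/2)\le3n^9\exp(-\theta n/2).$$

*Part 1.* Take $q=\lceil30\theta^{-1}\log n\rceil$. If necessary, add fewer than $q$ independent continuous covariates, each equally likely to fall in every cell, so that $q$ divides their number. Properties (A$_a$) and (B$_a$) survive the later removal of these covariates. For each $a_*$, fix the hubs and the reserve before seeing the data. The choice of $C$ ensures $|R|\ge40q^2\log n$.

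Apply (S.4) conditionally on row $a$. It shows that a given pair $(a,i)$ is unmatched with probability at most $6n^{-13}$.

Now fix a group $i$, and one $\lambda$ for which Lemma S.3(a) holds for all patterns. Reveal the rows in $V_i$, and then the reserve rows one at a time. Let $\mathcal S_t$ be the space of $\xi$ that satisfy $P_a(\xi,x_a)=0$ for the first $t$ reserve rows. Put $D_t=\dim\mathcal S_t\le4q^2$. We define when the next row $a$ is a *hit*.

- If $\dot w$ is not identically zero on $\mathcal S_t$, every row is a hit.
- Otherwise, suppose $k$ covariates $j$ have a hub $u_j$ for which $\dot x_{u_jj}$ is not identically zero on $\mathcal S_t$. Then $D_t\le2qk$. Fix one such hub for each of them. The row is a hit if $c_{aj}=c_{u_jj}$ for at least one of these $j$.

In the second case, $\theta\ge1/q$ and $k\le q$ give a conditional hit probability of at least $1-(1-\theta)^k\ge k/(2q)$. In both cases this probability is at least $D_t/(4q^2)$.

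If the row is a hit and $(a,i)$ is matched, Lemma S.4 provides $\xi\in\mathcal S_t$ with $P_a(\xi,\cdot)\not\equiv0$. This polynomial depends only on the past and the pattern of row $a$. The row has a density, so almost surely $D_{t+1}\le D_t-1$. Therefore

$$\mathbb ED_{t+1}\le\Big(1-\frac1{4q^2}\Big)\mathbb ED_t+6n^{-13}.$$

It follows that $\mathbb ED_{|R|}\le4q^2n^{-10}+6n^{-12}\le2n^{-9}$. The reserve thus pins group $i$ except with probability $2n^{-9}$.

Take a union bound over $a_*$, the groups and the pairs, and add (S.3) for all cells. The total is at most $2n^{-7}+6n^{-10}+n^{-20}\le n^{-5}$. Lemmas S.5 and S.6 complete the proof. ∎

**Proof of Theorem 2.** Put $N=n(n+1)/2$. Almost surely, the derivative $DK$ has constant rank near $X$. The fiber through $X$ is then locally a manifold with tangent space $\ker DK$. Its dimension is at least $np-N>0$, which proves part 1.

For part 2, let $Z$ be the set of determined entries. Every vector in $\ker DK$ vanishes on $Z$.

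Put $p_0=\lfloor(n-W)/2\rfloor$ and fix a set $S$ of $p_0$ covariates. They satisfy Condition 1. By the preceding proof, with probability at least $1-n^{-5}$ they satisfy (A$_a$) for every $a$. The $np_0$ columns of $DK$ belonging to $S$ are then independent.

These columns stay independent when the columns indexed by $Z$ are added. Indeed, a kernel vector supported on the union vanishes on $Z$, so it is supported on the covariates in $S$ and is zero. Hence the number of determined entries outside $S$ is at most

$$N-np_0\le n(W+3)/2.$$

All covariates are covered by the complements of $\lceil p/(p-p_0)\rceil$ such sets $S$. This number is at most $n$, and also at most $2p/(p-p_0)$. A union bound gives $|Z|\le np(W+3)/(p-n/2)$ with probability at least $1-n^{-4}$. ∎

**Proof of Theorem 3.** Let $\rho\ge1$ be an integer with $\nu>(6\rho+8)p$. We claim that, almost surely, every $Q\in\mathcal C$ of rank at most $\rho$ is a nonnegative combination of the $\bar X_j\bar X_j^{\mathsf T}$.

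For $1\le\kappa\le L$, let $\mathcal F_\kappa$ consist of the functions

$$\Phi=f_1^2+\dots+f_\rho^2-f_0,$$

where $f_k(x)=\sum_jf_{kj}(x_j)$ are additive cubic splines that share at most $2\kappa$ free knots in each coordinate. In the truncated power basis, this is a semialgebraic family. Its number of parameters is

$$p\{2\kappa+(\rho+1)(4+2\kappa)\}\le N_\kappa:=(6\rho+8)p\kappa.$$

Call $x$ a *thin zero* of $\Phi$ if $\Phi(x)=0$ but $\Phi$ does not vanish identically near $x$. The thin zeros form a semialgebraic set of dimension at most $p-1$. By Lemma S.1(b), the tuples of $N_\kappa+1$ points that are thin zeros of a common $\Phi\in\mathcal F_\kappa$ have dimension at most

$$N_\kappa+(N_\kappa+1)(p-1)<(N_\kappa+1)p.$$

So almost surely, for every $\kappa$, no member of $\mathcal F_\kappa$ has more than $N_\kappa$ thin zeros among the rows of $X$. This holds for all knots at once, including those chosen from the data.

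Now write $Q=\sum_{k=1}^\rho v_kv_k^{\mathsf T}$ with $v_k\in U$. Each $v_k$ is the evaluation of an additive spline $f_k$, and $\operatorname{diag}(Q)$ is that of an additive spline $f_0$. The resulting $\Phi$ vanishes at every row of $X$.

Call a cell of covariate $j$ *flat* if it contains an observation near which $\Phi\equiv0$. Vary $x_j$ alone near such an observation. Leading coefficients of squares cannot cancel, so $f_{1j},\dots,f_{\rho j}$ are affine on that cell, and $f_{0j}$ is at most quadratic there. In particular, no third derivative jumps at a knot between two flat cells, and that knot can be removed.

Let $\kappa$ be the largest number of non-flat cells of any covariate. If $\kappa\ge1$, then $\Phi\in\mathcal F_\kappa$. Every observation in a non-flat cell is a thin zero, so there are at least $\kappa\nu>N_\kappa$ thin zeros. This is impossible.

All cells are therefore flat, and $f_k(x)=\sum_j\alpha_{kj}x_j+\text{constant}$ for $k\ge1$. Since $v_k$ is centered, $v_k=\sum_j\alpha_{kj}\bar X_j$. The function $\Phi$ vanishes on an open set, and its mixed second derivatives there give $\sum_k\alpha_{kj}\alpha_{kl}=0$ for $j\ne l$. Hence

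$$Q=\sum_j\Big(\sum_k\alpha_{kj}^2\Big)\bar X_j\bar X_j^{\mathsf T},$$

which proves the claim.

The $\bar X_j$ are almost surely linearly independent, because $n>p$. Taking $\rho=1$ gives part 1. Taking $\rho=pd\ge\dim U$ gives the description of $\mathcal C$ in part 2.

The feasible set in Algorithm 1 is thus the simplex with vertices $u_ju_j^{\mathsf T}$, where $u_j=\bar X_j/\|\bar X_j\|$. The objective $(g^{\mathsf T}u_j)^2$ is zero at the vertices already found. At the others, its values are almost surely positive and distinct, by linear independence. Each of the first $p$ programs therefore returns a new vertex, and the next has maximum zero. ∎
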